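# Does Randomization Repair the T-Test? Randomized Multiarm Bandits with Tied Best Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized multiarm bandits (rMAB) interrupt a bandit algorithm, with vanishing probability, to pull a uniformly chosen arm or the least-sampled arm (water-filling). Simulations with a unique best arm suggest that this repairs the two-sample T-test. We ask what the type I error is when the best arms are tied, as under the usual null hypothesis of an A/B test. For Greedy with water-filling, the allocation does not stabilize and the statistic need not be asymptotically normal. Nevertheless, the uncorrected test is asymptotically valid for every pair of arms, every fixed instance and every level. With two equal arms, a nominal 5% test has limiting size 2.7%. For a constant exploration bonus, water-filling can keep the test valid while uniform sampling drives its size arbitrarily close to one. For a growing bonus, as in lil-UCB, the tied arms behave like an Engset loss system. This gives a closed formula for the limiting size in terms of the bonus and the randomization schedule.

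**Keywords:** Multiarmed bandits. Type I error. Water-filling. Occupation time. Loss system.

## 1 Introduction

Data from a bandit experiment are often analyzed as if the sample sizes had been fixed in advance, which can inflate the type I error. Zhao et al. [2024] propose a simple remedy, rMAB. With probability $\lambda_t=K/t$, the bandit algorithm is overridden by uniform sampling (US) or water-filling (WF). They prove regret bounds and report much improved T-tests in simulations. All their simulated instances have a unique best arm. In a two-arm test of no treatment effect, however, the null hypothesis is a tie.

Most theory for uncorrected tests rests on *stability*, meaning that the pull counts are asymptotically deterministic (Lai and Wei [1982]). UCB is stable even at ties (Kalvit and Zeevi [2021], Khamaru and Zhang [2024]), and a horizon-dependent bonus of larger order than $\sqrt{\log\log T}$ suffices (Han et al. [2024]). Bonuses of constant order can destroy stability (Praharaj and Khamaru [2025]). Wang et al. [2026] obtain sharp bias expansions for stable index rules and name the unstable case as a direction for further work.

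Less is known without stability. Zhang et al. [2020] derive a non-normal limit for two batches of $\epsilon$-Greedy. Han [2026] describes the limit for Thompson Sampling through the invariant law of a stochastic differential equation, whose quantiles are found by simulation. Zhou et al. [2026] show that greedy rules without randomization eventually commit to one of the tied arms. None of these results determines what vanishing randomization does to the test.

This paper answers that question for index rules whose bonus depends on the arm's own count. There are three findings. (i) Greedy with WF gives asymptotically valid T-tests on every instance, without stability or asymptotic normality. (ii) With a constant bonus, US and WF can have opposite effects on validity. (iii) With a growing bonus, the limiting type I error is an explicit function of one integral, which measures how much randomization the test needs. We are not aware of an earlier closed form for the limiting size of the T-test under a fully sequential, unstable bandit algorithm.

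Section 2 sets up the problem and Section 3 states the theorems. Section 4 evaluates them in examples, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Challenges in Testing Tied Arms

There are $K\ge2$ arms with independent i.i.d. reward sequences. Arm $k$ has mean $\mu_k$ and variance $\sigma_k^2\in(0,\infty)$. Arms $1,\dots,m$ share the largest mean and are called *optimal*; the rest are *inferior*. Let $S_k(n)$ be the centered sum of the first $n$ rewards of arm $k$. Its index after $n$ pulls is

$$U_k(n)=\mu_k+\frac{S_k(n)}n+\frac{b(n)}{\sqrt n},\qquad b(n)\ge0 .$$

Greedy has bonus $b=0$. For lil-UCB (Jamieson et al. [2014]), $b(n)$ has order $\sqrt{\log\log n}$.

Each arm is first pulled once. Each later round $t$ is independently a *randomization round* with probability $\lambda_t$, and otherwise an *MAB round*. An MAB round pulls the arm with the largest index. A randomization round pulls one of the $K$ arms uniformly at random (US), or the arm with the fewest pulls (WF). Ties are broken by label. Throughout,

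$$\lambda_t\downarrow0,\qquad \Lambda_T:=\sum_{t\le T}\lambda_t\to\infty .$$

This includes $\lambda_t=\min(1,K/t)$. The algorithms with $b=0$ are written rGreedy(US) and rGreedy(WF). The first is $\epsilon_t$-Greedy with $\epsilon_t=\lambda_t$.

Let $N_k=N_k(T)$, $\hat\mu_k$ and $\hat\sigma_k^2$ be the count, sample mean and sample variance at time $T$. The T-statistic is

$$Q_{ij}=\frac{\hat\mu_i-\hat\mu_j-(\mu_i-\mu_j)}{\sqrt{\hat\sigma_i^2/N_i+\hat\sigma_j^2/N_j}} .$$

Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. Given $\alpha\in(0,1)$, let $2\bar\Phi(z)=\alpha$. The type I error is $\mathbb P(|Q_{ij}|>z)$, which is also the noncoverage probability of the usual confidence interval.

The difficulty at a tie is as follows. Once an optimal arm has been pulled very often, its index is essentially the common mean. Another optimal arm is then pulled rapidly while its index is above that mean, and only by randomization while it is below. Its final sample size is therefore selected by its own rewards, however large $T$ is.

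## 3 Type I Error of Randomized Multi-Armed Bandits

First let the bonus be a constant $b\ge0$. Take independent Brownian motions $B_k$ with variance $\sigma_k^2$ per unit time, and put

$$A_k(s)=\int_0^s\mathbf 1\{B_k(r)<-b\sqrt r\}\,dr\quad(k\le m),\qquad A_k(s)=s\quad(k>m).$$

Write $f^{-1}(a)=\inf\{s:f(s)>a\}$. Given an optimal arm $j$, define for $k\ne j$

$$\text{US: }\ \tau_k=A_k^{-1}(1/K);\qquad\quad \text{WF: }\ \tau_k=A_k^{-1}(A_k(\ell)),\quad \ell=\Big(\sum_{i\ne j}A_i\Big)^{-1}(1).$$

**Theorem 3.1** *Let the bonus be constant. There is a random optimal arm $J=J_T$ such that $N_J/T\to1$ and $\sqrt{\Lambda_T}(\hat\mu_J-\mu_J)\to0$ in probability. Moreover, for every $j\le m$ and every bounded continuous $f$,*

$$\mathbb E\Big[f\Big(\big(N_k/\Lambda_T,\ \sqrt{\Lambda_T}(\hat\mu_k-\mu_k)\big)_{k\ne j}\Big);J=j\Big]-\mathbb P(J=j)\,\mathbb Ef\Big(\big(\tau_k,\ B_k(\tau_k)/\tau_k\big)_{k\ne j}\Big)\to0 .$$

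Thus one tied arm takes almost all the pulls. The others have random counts of order $\Lambda_T$, and the limit law does not depend on the schedule. The next theorem gives the consequences for testing.

**Theorem 3.2**

*(a) Under rGreedy(WF), for every instance, every pair $i\ne j$ and every $\alpha$,*
$$\limsup_{T\to\infty}\mathbb P(|Q_{ij}|>z)\le\alpha .$$

*(b) Let $m=2$ and $\sigma_1=\sigma_2=1$, and let the bonus be a constant $b$. Put $\kappa=0$ for US and $\kappa=K-2$ for WF. If $b>z$, then $\mathbb P(|Q_{12}|>z)\to1$. If $b<z$, then*
$$\mathbb P(|Q_{12}|>z)\to\rho_\kappa(b):=\mathbb E\Big[\frac{\kappa+1}{\kappa+A_1(1)};\ B_1(1)<-z\Big].$$
*For $\kappa\ge1$ we have $\frac\alpha2\le\rho_\kappa(b)\le\frac{\kappa+1}{\kappa}\cdot\frac\alpha2\le\alpha$. In contrast, $\rho_0(b)\uparrow1$ as $b\uparrow z$.*

*(c) For Greedy with $\kappa=0$,*
$$\rho_0(0)=4\phi(z)\int_0^\infty\bar\Phi(y)\arctan(y/z)\,dy\le\alpha .$$

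Part (b) separates the two randomization strategies. Under US, an arm spends nearly all its time strictly below the boundary $-b\sqrt n$. Under WF, an arm that has just fallen to the boundary waits there until the other arms catch up.

Now let the bonus grow. Assume that $\beta(u)=b(e^u)$ is, for large $u$, nondecreasing and continuously differentiable, with

$$\beta(u)\to\infty,\qquad(\beta^2)'(u)\to0. \tag{1}$$

The lil-UCB bonus satisfies (1). Define

$$G(t)=\frac12\int_1^t b(n)\,\phi(b(n))\,\frac{dn}n,\qquad H_T=G(T)-G(\Lambda_T).$$

The integrand is the one in Kolmogorov's test for the law of the iterated logarithm. Randomization enters through the lower limit $\Lambda_T$.

**Theorem 3.3** *Assume (1). Suppose that there are $m\ge2$ optimal arms, each with variance one and a finite fourth moment, and that $H_T\to H\in[0,\infty]$. Under either US or WF,*

$$\mathbb P(|Q_{12}|>z)\ \longrightarrow\ 1-(1-\alpha)\,\frac{e^{-2H}}{1-(1-e^{-H})^m},$$

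*where the limit is $1$ if $H=\infty$. For $m=2$ it equals $1-(1-\alpha)/(2e^H-1)$.*

In particular, the limit is $\alpha$ exactly when $H=0$.

## 4 Numerical results

The numbers below evaluate the limiting formulas and are not simulations. We take $m=2$, unit variances and $\alpha=0.05$.

### 4.1 Randomization strategy

| Design | Limiting type I error |
|---|---|
| rGreedy(US) with any $K$, or rGreedy(WF) with $K=2$ | 0.027 |
| WF, $K=5$, any constant $b<z\approx1.96$ | between 0.025 and 0.034 |
| US, any $K$, constant $b\uparrow z$ | increases to 1 |
| US or WF, constant $b>z$ | 1 |

### 4.2 Randomization schedule

For lil-UCB, $b(n)^2=2\theta^2\log\log n+O(1)$. Here $\theta$ is proportional to the noise level supplied by the user, and $\theta>1$ when that level is correct. In that case $H=0$ for every schedule, which supports the use of $K/t$.

If the noise is understated enough that $\theta<1$, then $K/t$ gives $H=\infty$, and a true null hypothesis is rejected with probability tending to one. Obtaining $H=0$ is then equivalent to

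$$\log(T/\Lambda_T)=o\big((\log T)^{\theta^2}/\sqrt{\log\log T}\big),$$

which requires $T^{1-o(1)}$ randomization rounds.

Intermediate values occur on the scale of Darling and Erdős [1956]. If $b(n)^2=2\log\log n+\log\log\log n$ for large $n$ and $\lambda_t=t^{-\delta}$, then $H=-\log(1-\delta)/(2\sqrt\pi)$.

| $\delta$ | 0.1 | 1/3 | 1/2 | 0.9 | 1 |
|---|---|---|---|---|---|
| Limiting type I error | 0.104 | 0.235 | 0.337 | 0.664 | 1 |

## 5 Discussion

The two design choices in rMAB matter in different regimes. With a constant bonus, the limiting error depends on the strategy and not on the schedule. With a growing bonus, it depends on the schedule and not on the strategy. The error is also not monotone in the bonus: Greedy and correctly tuned lil-UCB both give valid tests, while rules between them can reject with probability tending to one.

All limits are for a fixed instance, and no uniformity over gaps shrinking with $T$ is claimed. Convergence may be slow, since $\Lambda_T\sim K\log T$ for the schedule $K/t$. Thompson Sampling and bonuses depending on calendar time are not covered. We have not determined whether Theorem 3.2(a) holds for all pairs under US.

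## 6 Appendix

### 6.1 Technical Proofs

#### 6.1.1 Notations

We subtract a constant so that the optimal mean is $0$, and let the algorithm run forever. "With high probability" (w.h.p.) means with probability tending to one. Integer parts are omitted.

- $F(t)$ is the number of randomization rounds up to time $t$.
- $F_k[n]$ is the number of the first $n$ pulls of arm $k$ that occur in randomization rounds.

By the strong law, almost surely

$$F(t)/\Lambda_t\to1,\qquad \min_kN_k(t)\ge\Lambda_t/(2K)\ \text{ for large }t. \tag{2}$$

Indeed, under US each arm receives $(1+o(1))\Lambda_t/K$ randomization pulls. Under WF every such pull is made from a count at most $\min_kN_k(t)$, so $F(t)\le K\min_kN_k(t)$.

Consequently $\hat\sigma_k^2\to\sigma_k^2$, every index converges to its mean, and inferior arms receive finitely many MAB pulls. Doob's inequality for the reverse martingale $S_k(n)/n$ gives

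$$\mathbb P\Big(\sup_{n\ge M}|S_k(n)|/n>a\Big)\le\frac{\sigma_k^2}{Ma^2}. \tag{3}$$

The three lemmas below are proved at the end.

#### 6.1.2 Proof for Theorem 3.1

**Lemma 6.1** *For a constant bonus and $m\ge2$, the second largest of $N_1(t),\dots,N_m(t)$ is $O_P(\Lambda_t)$.*

**Lemma 6.2** *Let $\Gamma$ be the sum of $A_k$ over a nonempty set of arms, let $a>0$, and put $\ell=\Gamma^{-1}(a)$. Almost surely $0<\ell<\infty$ and $\Gamma^{-1}$ is continuous at $a$. The law of $(B_k(\ell\,\cdot)/\sqrt\ell)_k$ has density $\Gamma'(1)/\Gamma(1)$ with respect to that of $(B_k)_k$. Here $\Gamma'(1)$ counts the arms in the sum that are inferior or have $B_k(1)<-b$.*

Lemma 6.2 is a form of the random scaling identity of Yor [1995].

**Step 1. The leading arm.** Write $\Lambda=\Lambda_T$. Since $\Lambda_t=o(t)$, we can choose $t_0=t_0(T)$ with $t_0/\Lambda\to\infty$ and $\Lambda_{t_0}/\Lambda\to0$. Let $J$ be the most-pulled optimal arm at time $t_0$.

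By Lemma 6.1 and (2), $N_k(t_0)=o_P(\Lambda)$ for every $k\ne J$. Hence $N_J(t_0)\ge t_0/2$ w.h.p. By (3),

$$\sup_{t\ge t_0}|U_J(N_J(t))|=o_P(\Lambda^{-1/2}), \tag{4}$$

and the same bound holds for the sample mean of $J$.

Given the history at $t_0$, the unseen rewards are still i.i.d. For $k\ne J$, the rewards already seen contribute $o_P(\sqrt\Lambda)$ to $S_k$. By Donsker's theorem, the processes $S_k(s\Lambda)/\sqrt\Lambda$, $k\neq J$, converge to the $B_k$, asymptotically independently of $J$.

By Skorokhod's representation along subsequences, we may treat this convergence as almost sure and locally uniform. We do so jointly with the error terms below, taking their parameters rational.

**Step 2. Which pulls are randomized.** We claim that, locally uniformly in $s$,

$$F_k[s\Lambda]/\Lambda\to A_k(s),\qquad k\ne J. \tag{5}$$

This is immediate for inferior arms.

Fix $\eta>0$. Call a round after $t_0$ *active* if some index exceeds $\eta/\sqrt\Lambda$ at its start. By (3), only $O_P(\Lambda)$ pairs $(k,n)$ have $U_k(n)>\eta/\sqrt\Lambda$. Each active MAB round uses up one such pair. Activity is determined by the past, and each active round is a randomization round with probability at most $\lambda_{t_0}\to0$. So there are $O_P(\Lambda)$ active rounds, of which $o_P(\Lambda)$ are randomization rounds.

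Conversely, by (4), w.h.p. every pull after $t_0$ from an index below $-\eta/\sqrt\Lambda$ is a randomization pull. Brownian motion spends zero time on the curve $-b\sqrt s$, so letting $\eta\downarrow0$ proves (5).

**Step 3. Uniform sampling.** Here $F_k[N_k(T)]/\Lambda\to1/K$. By (5) and the continuity in Lemma 6.2, $N_k(T)/\Lambda\to\tau_k$.

**Step 4. Water-filling.** Put $v(t)=\min_kN_k(t)/\Lambda$ and $\Gamma=\sum_{k\ne J}A_k$. Every randomization pull up to time $t$ is made from a count at most $\Lambda v(t)$. Hence

$$F_k[\Lambda v(t)]\le F_k[N_k(t)]\le F_k[\Lambda v(t)+1]. \tag{6}$$

For bounded $s$, w.h.p. $F_J[s\Lambda]\le F(t_0)=o_P(\Lambda)$. Summing (6) over $k$ therefore gives $\Gamma(v(T))\to1$, so $v(T)\to\ell$. By (5) and (6), all limit points of $N_k(T)/\Lambda$ lie in $[\ell,\tau_k]$.

If $k$ is inferior or $B_k(\ell)<-b\sqrt\ell$, then $\tau_k=\ell$ and the limit is identified. The case $B_k(\ell)=-b\sqrt\ell$ has probability zero by Lemma 6.2.

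In the remaining case, the strong Markov property shows that $\tau_k$ is the first time after $\ell$ at which $B_k$ meets the curve. Fix $s\in(\ell,\tau_k)$. Choose $\gamma>0$ so that $B_k$ is strictly above the curve on $[\Gamma^{-1}(1-2\gamma),s]$. Let $T'$ be the last time with $\Lambda_{T'}\le(1-\gamma)\Lambda$. Summing (6) at $T'$ gives $v(T')\ge\Gamma^{-1}(1-2\gamma)$ eventually.

If $N_k(T)<s\Lambda$, then for a small enough $\eta$ every round in $(T',T]$ is active. But $(T-T')/\Lambda\ge\gamma/\lambda_{T'}\to\infty$, contradicting Step 2. Thus $N_k(T)/\Lambda\to\tau_k$.

Under either strategy, continuity of $B_k$ now gives the limits of the sample means. Finally $N_J/T\to1$, because $\Lambda=o(T)$. ∎

#### 6.1.3 Proof for Theorem 3.2

**Step 1. Part (a).** Condition on $J$. By Theorem 3.1, the limit of $Q_{ij}$ is

$$Q=\frac{B_i(\tau_i)/\tau_i-B_j(\tau_j)/\tau_j}{\sqrt{\sigma_i^2/\tau_i+\sigma_j^2/\tau_j}},$$

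with any terms belonging to $J$ omitted. This expression is invariant under Brownian scaling. By Lemma 6.2, we may set $\ell=1$ and weight the Brownian law by $\Gamma'(1)/\Gamma(1)$. The weight does not involve the inferior arms' paths, so these remain independent Brownian motions.

Condition further on the set $\mathcal S$ of optimal arms $k\ne J$ with $B_k(1)<0$. This fixes $\Gamma'(1)$. For $k\in\mathcal S$, put $y_k=-B_k(1)/\sigma_k$. The path $B_k(s)$ on $[0,1]$ is an independent bridge minus $s\sigma_ky_k$, so $A_k(1)$ increases with $y_k$. Hence $(y_k)_{k\in\mathcal S}$ has density

$$g(y)\prod_{k\in\mathcal S}\phi(y_k)\quad\text{on the positive orthant},$$

with $g$ nonincreasing in each coordinate. Its marginals have the same form.

Inferior arms and arms in $\mathcal S$ have $\tau_k=1$. Every other arm contributes zero to the numerator of $Q$, and dropping its variance term can only increase $|Q|$. So $|Q|$ is bounded by one of

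$$0,\qquad|\xi|,\qquad y_i,\qquad|cy_i+c'\xi|,\qquad|cy_i-c'y_j|,$$

up to exchanging $i$ and $j$. Here $\xi$ is an independent standard normal, and $c,c'>0$ satisfy $c^2+c'^2=1$. We show that each is stochastically at most $|\xi|$.

A nonnegative variable whose density divided by $\phi$ is nonincreasing has this property. This covers $y_i$.

Next, $\mathbb P(|cy+c'\xi|\ge z)$ increases in $y\ge0$, and its average over a half-normal $y$ is $\alpha$. This covers the fourth variable.

For the last, fix $q>0$ and put $y=(q+c'r)/c$. Since $y^2+r^2=q^2+(c'y+cr)^2$, the density of $cy_i-c'y_j$ at $q$ is

$$\frac{\phi(q)}c\int_0^\infty\phi(c'y+cr)\,g(y,r)\,dr .$$

The integral is nonincreasing in $q$. Exchanging the arms gives the same conclusion for the density at $-q$.

Thus $\mathbb P(|Q|\ge z)\le\alpha$ in every case, and the portmanteau theorem proves (a).

**Step 2. Part (b).** Let $B$ and $A$ belong to the optimal arm other than $J$. By Theorem 3.1 and Lemma 6.2, $|Q_{12}|$ converges to $\max(-B(1),b)$ under the weight

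$$\frac{\kappa+\mathbf 1\{B(1)<-b\}}{\kappa+A(1)} .$$

This gives both limits. The bounds for $\kappa\ge1$ follow from $0<A(1)\le1$.

For $\kappa=0$, $A(1)$ decreases as $b\uparrow z$. By monotone convergence, $\rho_0(b)$ increases to the total mass of the weight at $b=z$, which is $1$.

**Step 3. Part (c).** Put $h_v(a)=a(2\pi v^3)^{-1/2}e^{-a^2/(2v)}$. By Karatzas and Shreve [1984], when $b=0$ the pair $(-B(1),A(1))$ has density

$$2\int_0^\infty h_v(y+l)\,h_{1-v}(l)\,dl,\qquad y>0,\ 0<v<1 .$$

Divide by $v$ and integrate over $y>z$ and $v$:

$$\rho_0(0)=\frac1\pi\int_0^1\!\!\int_0^\infty\frac{l}{(v(1-v))^{3/2}}\exp\Big(-\frac{(z+l)^2}{2v}-\frac{l^2}{2(1-v)}\Big)\,dl\,dv .$$

The substitutions $l=x\sqrt{v(1-v)}$ and $r=\sqrt{(1-v)/v}$ give

$$\rho_0(0)=\frac2\pi e^{-z^2/2}\int_0^\infty\frac{\psi(zr)}{1+r^2}\,dr,\qquad\psi(y)=\int_0^\infty xe^{-(x+y)^2/2}\,dx .$$

Since $\psi'=-\sqrt{2\pi}\,\bar\Phi$, integration by parts yields the formula. The inequality is part (a) with $K=2$. ∎

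#### 6.1.4 Proof for Theorem 3.3

**Step 1. Marked cells.** Use the Skorokhod embedding to write each optimal walk $S_k(n)$ as a standard Brownian motion $W_k$ evaluated at stopping times asymptotic to $n$. The $W_k$ are independent. With a finite fourth moment, $S_k(n)-W_k(n)=O(n^{1/4}\log n)$ almost surely (Strassen [1967]).

The process $Y_k(u)=e^{-u/2}W_k(e^u)$ is stationary Gaussian with covariance $e^{-|u-u'|/2}$, and

$$\sqrt n\,U_k(n)=(Y_k+\beta)(\log n)+O(n^{-1/5}). \tag{7}$$

*Cell* $i$ is the interval $[i,i+1]$, identified with the counts in $[e^i,e^{i+1})$. Put $\beta_i=\beta(i)$. The cell is *marked* for arm $k$ if $Y_k+\beta\le2\beta_i^{-2}$ somewhere in it. A marked cell is *regular* if:

- $Y_k+\beta\ge-1/2$ and $Y_k\le-\beta_i/4$ throughout the cell;
- $Y_k+\beta\le-2\beta_i^{-2}$ on a subinterval of length $\beta_i^{-5}$.

Given a deterministic anchor $a_T\to\infty$, assign to a count or time $n$ the *coordinate* $x(n)=G(n)-G(a_T)$. The *site* of a marked cell $i$ is $x(e^i)$.

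**Lemma 6.3** *The probability $p_i$ that cell $i$ is marked satisfies $p_i\sim G(e^{i+1})-G(e^i)$. The probability that it is marked and not regular is $o(p_i)$. If $G(\infty)=\infty$, the sites of the optimal arms converge to independent unit-rate Poisson processes on $\mathbb R$.*

By (1), $\beta_i^2=o(i)$. So (7) gives, for large $n$,

$$U_k(n)\ge b(n)^{-2}n^{-1/2}\quad\text{in an unmarked cell}, \tag{8}$$

$$U_k(n)\ge-n^{-1/2},\quad S_k(n)/\sqrt n\le-b(n)/5\quad\text{in a regular marked cell}. \tag{9}$$

A regular marked cell also contains a *trap*: at least $e^i\beta_i^{-5}/2$ consecutive counts on which $U_k(n)\le-b(n)^{-2}n^{-1/2}$.

For fixed $c>0$, (1) implies $b(nb(n)^{\pm c})\sim b(n)$ and $G(nb(n)^c)-G(nb(n)^{-c})\to0$. Therefore, for fixed $\gamma,c>0$ and large $n$,

$$G(n')-G(n)\ge\gamma\quad\Longrightarrow\quad n'/n\ge b(n')^c. \tag{10}$$

**Step 2. Three rules.**

*Checkpoints.* Let $t\to\infty$ be deterministic. By (3), w.h.p. all indices at counts in $[t/(8K),t]$ are at most $Cb(t)/\sqrt t$, for a constant $C$. At most $t/8$ pulls are made from smaller counts, while $(t/2,t]$ contains $(1/2-o(1))t$ MAB rounds. So one of these rounds pulls an optimal arm with count at least $t/(8K)$. Call the start of this round the checkpoint for $t$. All indices are then at most $Cb(t)/\sqrt t$.

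Call an optimal arm *free* at this checkpoint if its count is at least $t\,b(t)^{-7}$. Its coordinate is then $x(t)-o(1)$. By (8) and (2):

> **(R1)** At a checkpoint, some optimal arm is free. Every optimal arm that is not free lies in a marked cell. Every count has coordinate at least $x(\Lambda_t)-o(1)$.

For the other two rules, assume $G(\infty)=\infty$ and fix a bounded window of coordinates. By Lemma 6.3, w.h.p. all marked cells in it are regular. After discarding an event of arbitrarily small limiting probability, its sites are a fixed distance from each other and from any prescribed finite set, including the window's ends.

> **(R2)** Let $d$ be a site of arm $k$ in the window. Suppose that, before $k$ enters that cell, another optimal arm $j$ has reached a count in or beyond the window from which it meets no marked cell with site below $d$. Then $k$ receives no MAB pull in the trap at $d$.

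To see this, compare the two indices while $k$ is in the trap. If $j$ is in an unmarked cell, use (8). If $j$ is in a later marked cell of the window, use (9) and (10). Beyond the right end $n_+$ of the window, (3) gives $U_j\ge-b(n_+)/\sqrt{n_+}$ w.h.p., and (10) applies again. In each case $j$ has the larger index.

> **(R3)** Suppose that arm $k$ receives no MAB pull in the trap at $d$, and that $d-x(\Lambda_t)$ is bounded below by a positive constant. Then $k$ has not passed that cell at time $t$.

Indeed, by (10) the trap contains more than $2\Lambda_t\ge F(t)$ counts.

**Step 3. The loss system, for $0<H<\infty$.** Here $G(\infty)=\infty$. Take $a_T=T$ and the window $[-L-H-1,1]$. For times with coordinate at least $-L$, we have $x(\Lambda_t)=x(t)-H+o(1)$.

Call the points $d$ and $d+H$, for sites $d$, *transitions*. We may assume that these points and $0$ are mutually $5\gamma$ apart. The limiting probability of the exception vanishes as $\gamma\downarrow0$.

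Take checkpoints for the times with coordinates in $\gamma\mathbb Z\cap[-L,0)$, and for $T/b(T)$, $T$ and $2T$. Retain those at distance at least $\gamma$ from all transitions. Consecutive retained checkpoints have at most one transition between them.

With limiting probability tending to one as $L\to\infty$, some retained checkpoint $x_0$ has no site in $(x_0-H,x_0)$. By (R1), all optimal arms are free there.

Process the sites after $x_0$ in order. A site $d$ of arm $k$ is *lost* if every other optimal arm has an accepted site in $(d-H,d)$. Otherwise it is *accepted*. An arm is *busy* at $x$ if it has an accepted site in $(x-H,x)$.

We prove by induction over the retained checkpoints that no MAB pull is ever made in the trap of an accepted site, and that the free arms are exactly those not busy.

- Suppose a site $d$ of arm $k$ is accepted. Some other arm was not busy, and hence was free, at the preceding checkpoint. It has no site between that checkpoint and $d$, so (R2) applies.
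- By (R3), a busy arm has passed none of its accepted sites in $(x-H,x)$. It is therefore not free.
- Suppose an arm is neither busy nor free. By (R1), it lies in a cell whose site $d\in(x-H,x)$ must be lost. At the first retained checkpoint after $d$, all other optimal arms were busy. By (R1) this arm was free there, and so had already passed the cell, a contradiction.

This completes the induction. It also shows that a busy arm lies in the cell of its earliest accepted site in $(x-H,x)$.

In the Poisson limit, at most $m-1$ arms are busy at once, so a site of a busy arm is always accepted. A busy spell is thus a busy period of an infinite-server queue with arrival rate $1$ and service time $H$. Its mean is $e^H-1$. An arm that is not busy starts a spell at rate $1$, unless all the others are busy.

This is the Engset loss system with $m$ sources and $m-1$ servers. Its stationary law depends on the holding times only through their mean (Cohen [1957]), and the busy set $\mathcal S$ has law

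$$\mathbb P(\mathcal S=S)=\frac{(e^H-1)^{|S|}}{e^{mH}-(e^H-1)^m},\qquad S\subsetneq\{1,\dots,m\}. \tag{11}$$

A site-free interval of length $H$ empties the system whatever its past. Hence the busy set at coordinate $0$ has limiting law (11). In particular,

$$\mathbb P(1,2\notin\mathcal S)\to\frac{e^{-2H}}{1-(1-e^{-H})^m}. \tag{12}$$

**Step 4. The statistic.** A busy arm occupies the same cell at the checkpoints for $T$ and $2T$, and hence at time $T$.

Suppose arm 1 or 2 is busy, and say $N_1<N_2$. By (10), $N_2/N_1$ exceeds every fixed power of $b(N_2)$. Also $|S_2(N_2)|/\sqrt{N_2}=O_P(b(N_2))$, by (9) if arm 2 is busy and by (13) below otherwise. Thus (9) gives $|Q_{12}|\ge b(N_1)/6\to\infty$.

From the checkpoint for $T/b(T)$ until $T$, the optimal arms outside $\mathcal S$ have counts in $I=[T\,b(T)^{-8},T]$. Kolmogorov's inequality on $O(\log b(T))$ dyadic blocks gives

$$\max_{n\in I}|S_k(n)|/\sqrt n=o_P(b(T)). \tag{13}$$

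So $U_k(n)=(1+o_P(1))\,b(T)/\sqrt n$ uniformly on $I$. For two such arms $k,k'$, consider the last MAB pull of $k$ between that checkpoint and $T$, if there is one. We obtain

$$N_k(T)\le(1+o_P(1))N_{k'}(T)+T/b(T)+F(T)+1 .$$

All remaining arms have $o_P(T)$ pulls. Hence $N_k(T)/T-1/(m-|\mathcal S|)\to0$ in probability.

Outside the discarded events, $\mathcal S$ is determined by the paths $W_k$ up to time $T/b(T)$. It is therefore asymptotically independent of the processes $W_k(T\,\cdot)/\sqrt T$. So, given $1,2\notin\mathcal S$, the statistic $Q_{12}$ is asymptotically standard normal. With (12), this proves the theorem for $0<H<\infty$.

**Step 5. The case $H=0$.** Put $t=T/b(T)$. By Lemma 6.3, the expected number of marked cells meeting $[\Lambda_t/(5K),T]$ is $O(H_t)+o(1)\to0$. By (2) and (R1), all optimal arms are free at the checkpoint for $t$ w.h.p. Step 4 applies with $\mathcal S=\emptyset$.

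**Step 6. The case $H=\infty$.** Let $N_{(2)}(t)$ be the second largest optimal count. We first show that

$$\big(G(N_{(2)}(t))-G(\Lambda_t)\big)^+=O_P(1). \tag{14}$$

Use the anchor $\Lambda_t$ and the window $[0,R+1]$. For $r=1,\dots,R$, let $M_r$ be the count with coordinate $r$, and let $J_r$ be the first optimal arm to reach it. Trial $r$ *succeeds* if every optimal arm has a site in $(r,r+1)$ and the first such site of $J_r$ is the latest of these first sites. On success, (R2) and (R3) keep every other optimal arm below coordinate $r+1$ until time $t$.

Since the embedding times are asymptotic to $n$, w.h.p. $J_r$ and the earlier trials are determined by the randomization, the inferior rewards and the paths $W_k$ up to time $3M_r$. Also w.h.p., the sites in $(r,r+1)$ come from cells beyond $M_rb(M_r)$. These cells are asymptotically independent of that information, by the Markov property of $Y_k$ and $\log b(M_r)\to\infty$. Hence the probability that all trials fail has limit superior at most $(1-(1-e^{-1})^m/m)^R$. This proves (14).

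Now use the anchor $\Lambda_T$ and the window $[-1,L]$. Choose $t_0$ with $x(\Lambda_{t_0})\to-L$. Outside an event whose limiting probability vanishes as $L\to\infty$, (14) shows that at time $t_0$ all optimal arms but one are below the window. The remaining arm $J$ has count at least $t_0/(2K)$. Its coordinate is at least $H_{t_0}-L-o(1)\to\infty$, so it is beyond the window.

We may also assume that each optimal arm $k$ has a first positive site $d_k<L$. By (R2) and (R3), an arm $k\ne J$ has not passed that cell by time $2T$. By (R1), it lies in that cell at the checkpoints for $T$ and $2T$, and hence at time $T$.

At least one of arms 1 and 2 is trapped in this way. The argument of Step 4, with the sample mean of $J$ bounded by (3) as in (R2), gives $|Q_{12}|\to\infty$ in probability. ∎

**Proof of Lemma 6.1.** Rescale so that all $\sigma_k\le1$. Fix integers $R$ and $D\ge3$, and put $M_r=\lceil3\Lambda_t\rceil D^r$. Let $\mathcal G_r$ be generated by the randomization, the inferior rewards and the first $M_r$ rewards of each optimal arm. The first optimal arm $J_r$ to reach count $M_r$ is $\mathcal G_r$-measurable.

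Let $V_r$ be the event that $|S_k(M_r)|\le\sqrt{M_r}$ for all $k\le m$. Let $E_r\in\mathcal G_{r+1}$ be the event that

$$S_{J_r}(n)/n\ge-2/\sqrt{M_r}\ \text{ on }[M_r,M_{r+1}],\qquad U_k(n)<-2/\sqrt{M_r}\ \text{ on }[2M_r,3M_r]$$

for every optimal $k\ne J_r$.

By Donsker's theorem, for large $t$ we have $\mathbb P(E_r\mid\mathcal G_r)\ge c>0$ on $V_r$. The constant does not depend on $R$ or $D$, because a standard Brownian motion stays above $-1-2s$ forever with probability $1-e^{-4}$. Successive conditioning gives

$$\mathbb E\prod_{r<R}\mathbf 1_{E_r^c}\,(1-c)^{-\mathbf 1_{V_r}}\le1 .$$

So the probability that at least $n$ of the $V_r$ occur and no $E_r$ occurs is at most $(1-c)^n$. As $t\to\infty$ and then $D\to\infty$, the $V_r$ become independent, with a fixed positive probability.

By (3), outside an event of probability at most $mR/(4D)$, every optimal arm has $|S_k(n)|/n\le2/\sqrt{M_r}$ for all $n\ge M_{r+1}$ and all $r<R$.

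Choose $R$ and then $D$ large. With limiting probability arbitrarily close to one, some $E_r$ occurs and $J_r$ has index at least $-2/\sqrt{M_r}$ at every count from $M_r$ on. The other optimal arms can then cross $[2M_r,3M_r]$ only by randomization. Since $F(t)<M_r$ w.h.p., their counts at time $t$ are at most $3M_R$. ∎

**Proof of Lemma 6.2.** Ergodicity of $e^{-u/2}B_k(e^u)$ in both time directions gives $\Gamma(s)>0$ for $s>0$ and $\Gamma(\infty)=\infty$. By scaling, the probability that $\Gamma^{-1}$ jumps at $a$ does not depend on $a$. There are only countably many jumps, so this probability is zero.

Write $B^{(s)}=(B_k(s\,\cdot)/\sqrt s)_k$, and let $f$ be bounded and measurable. By scaling, $\mathbb Ef(B^{(\Gamma^{-1}(a))})$ does not depend on $a$. Integrate it against $e^{-a}\,da$, substitute $a=\Gamma(s)$, and scale again:

$$\mathbb Ef(B^{(\ell)})=\int_0^\infty\mathbb E\big[f(B^{(s)})e^{-\Gamma(s)}\Gamma'(s)\big]ds=\mathbb E\Big[f(B)\,\Gamma'(1)\int_0^\infty e^{-s\Gamma(1)}ds\Big].$$

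The last integral is $1/\Gamma(1)$. ∎

**Proof of Lemma 6.3.** We drop the arm label. For fixed $h>0$, Pickands [1969] gives

$$\mathbb P\Big(\min_{[0,h]}Y\le-a\Big)\sim\frac h2\,a\,\phi(a),\qquad a\to\infty. \tag{15}$$

By (1), $\beta=\beta_i+o(1/\beta_i)$ within bounded distance of $i$. Thus $p_i\sim\beta_i\phi(\beta_i)/2\sim G(e^{i+1})-G(e^i)$.

*Regularity.* By (15), $Y+\beta$ goes below $-1/2$ in the cell with probability $o(p_i)$.

If the cell is marked and $Y>-\beta_i/4$ somewhere in it, then $-Y(u)+Y(u')/2\ge7\beta_i/8-o(1)$ for some $u,u'$ in the cell. This Gaussian field has variance at most $5/4-e^{-1/2}<(7/8)^2$. Gaussian concentration for its supremum bounds the probability by $o(p_i)$.

Let $\zeta$ be the first time in the cell at which $Y+\beta\le2\beta_i^{-2}$. Then $\mathbb P(\zeta=i)=o(p_i)$. By (15), $\mathbb P(i+1-h\le\zeta\le i+1)\le(h+o(1))p_i$.

On $\{i<\zeta<i+1-h\}$, apply the strong Markov property and the equation $dY=-\frac12Y\,du+dB$. With conditional probability tending to one,

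$$(Y+\beta)(\zeta+s)=\tilde B(s)+O(\beta_i^{-2}),\qquad0\le s\le2\beta_i^{-3},$$

where $\tilde B$ is a standard Brownian motion. For any fixed $C$, w.h.p. $\tilde B$ reaches $-C\beta_i^{-2}$ within time $\beta_i^{-3}$. It then stays within $\beta_i^{-2}$ of that value for time $\beta_i^{-5}$ w.h.p. Taking $C$ large and then $h\downarrow0$ proves the regularity claim.

*Poisson limit.* Let $E_i$ be the event that cell $i$ is marked, and let $\mathcal N_i=\{j:|j-i|\le\beta_i^2\}$. By Theorem 2 of Arratia et al. [1989], the total variation distance between the indicators in a window and independent Poisson variables with means $p_i$ is at most a constant times

$$\sum_i\Big[\sum_{j\in\mathcal N_i}p_ip_j+\sum_{j\in\mathcal N_i\setminus\{i\}}\mathbb P(E_i\cap E_j)+\mathbb E\big|\mathbb P(E_i\mid \mathbf 1_{E_j},\,j\notin\mathcal N_i)-p_i\big|\Big].$$

We show that each bracket is $o(p_i)$.

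By (1), $p_j=p_i^{1+o(1)}$ on $\mathcal N_i$, which handles the first term.

For $|j-i|=1$, inclusion–exclusion and (15) with $h=2$ give $\mathbb P(E_i\cap E_j)=o(p_i)$. For $|j-i|\ge2$, use the Markov property and Gaussian hypercontractivity: $\mathbb Ef(\xi)g(\xi')\le\|f\|_{1+\varrho}\|g\|_{1+\varrho}$ for standard normals with correlation $\varrho\ge0$. This gives

$$\mathbb P(E_i\cap E_j)\le(p_ip_j)^{1/(1+e^{-1/2})},$$

whose sum over $\mathcal N_i$ is $o(p_i)$.

For the last term, put $r=\lfloor\beta_i^2\rfloor$. The Gaussian pairs $(Y(i),Y(i+1))$ and $(Y(i-r),Y(i+1+r))$ have maximal correlation $O(e^{-r/2})$. By the Markov property, the term is $O(e^{-r/2}\sqrt{p_i})=o(p_i)$.

Finally, $p_i\to0$, and the sum of $p_i$ over a bounded window tends to the window's length. The Poisson limit follows, and the arms are independent by construction. ∎
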